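# A Short Proof of Asymptotic Normality for One-step Local Quasi-Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Chen showed that one Newton step on a local polynomial quasi-likelihood, started from an estimator with the usual nonparametric rate, is asymptotically normal with explicit bias and variance. We give a short, self-contained proof. The score of each observation is linearized once, between the initial fit and the true curve. This turns the Newton step into an exact linear equation with four terms. One term is a sum of independent centered variables, and a single elementary law of large numbers handles the other three. No separate calculation of the mean of the score is needed. The proof covers every polynomial degree and all bandwidths with $h\to0$ and $nh\to\infty$, at interior and boundary points, under the original assumptions of $2+\varepsilon$ conditional moments and a kernel of bounded support. We make explicit that the second derivative of the link is continuous at the target mean, and show that the theorem is false if this is simply omitted.

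*Keywords and Phrases.* Local polynomial fitting, quasi-likelihood, Newton's method, asymptotic normality, boundary behavior.

*Abbreviated title:* A short proof for one-step estimation.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 62J12.

## 1 Introduction

Local likelihood carries scatterplot smoothing over to binary, count and other non-Gaussian responses. See Tibshirani and Hastie (1987) for the method, Fan, Heckman and Wand (1995) for its local polynomial quasi-likelihood form, and Carroll, Ruppert and Welsh (1998) for general estimating equations. These methods solve a nonlinear system at each point where the curve is wanted. Fan and Chen (1997) proposed stopping after one Newton step, and their main theorem gives the limiting distribution of the resulting estimator.

One-step estimation has a long parametric history; see Le Cam (1956), Bickel (1975) and van der Vaart (1998, Section 5.7). Other local versions are due to Fan and Jiang (2000) for robust regression and to Cai, Fan and Li (2000) for varying-coefficient models. Linke (2015) gives a general theory for arrays whose estimating functions have mean zero at the true parameter. That centering fails in local fitting, because the Taylor polynomial only approximates the curve. Fan and Chen accordingly linearize twice: from the initial fit to the Taylor polynomial, and then, inside an expectation, from that polynomial to the curve. They take the central limit theorem for the resulting non-centered score from Fan, Heckman and Wand (1995).

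The point of this paper is that the score never has to be evaluated at the Taylor polynomial. Each observation's score depends on the fit through one real number. We can therefore pass directly from the initial fitted value to the value of the true curve, even though the curve is not in the fitted family. There the score is exactly centered. The bias then appears as one more column of the moment matrix that forms the Hessian, and it converges for the same reason as the Hessian.

The ingredients are classical. Reading a likelihood iteration as a weighted least-squares fit goes back at least to Nelder and Wedderburn (1972). Splitting a local least-squares fit into noise and a Taylor remainder is standard; see Ruppert and Wand (1994) and Fan and Gijbels (1996, Chapter 3). Scores evaluated at the true function occur in Fan and Jiang (2000) and, for partitioning estimators, in Cattaneo, Feng and Shigida (2024). Our contribution is to combine these ideas into one identity, (A.6) below, from which the theorem of Fan and Chen can be read off.

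Section 2 defines the estimator and Section 3 states the results. Section 4 examines the smoothness condition on the link. Section 5 compares the two proofs, and Section 6 concludes. The conditions and the complete proof are in the Appendix.

## 2 The one-step local estimator

### 2.1 Quasi-likelihood

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ and
$$E(Y|X=x)=m(x),\qquad \mathrm{var}(Y|X=x)=\sigma^2V\{m(x)\}. \tag{2.1}$$
The function $V$ is known. The target is $\eta=g\circ m$, for a known one-to-one link $g$ with inverse $G$.

The quasi-likelihood $Q$ satisfies $\partial Q(s,y)/\partial s=(y-s)/V(s)$. Put $w(t)=G'(t)/V\{G(t)\}$. The first two derivatives of $Q\{G(t),y\}$ in $t$ are
$$q_1(t,y)=w(t)\{y-G(t)\},\qquad q_2(t,y)=w'(t)\{y-G(t)\}-w(t)G'(t). \tag{2.2}$$
Both are affine in $y$.

### 2.2 Local fitting and the Newton step

Fix a point $x$, a degree $p\ge0$, a kernel $K$ and a bandwidth $h=h_n$. With $K_h=K(\cdot/h)/h$ and $\mathbf X_i=(1,X_i-x,\dots,(X_i-x)^p)^T$, the local quasi-likelihood is
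$$\ell(\beta)=n^{-1}\sum_{i=1}^nQ\{G(\mathbf X_i^T\beta),Y_i\}K_h(X_i-x).$$
The vector to be estimated is $\beta_0(x)=(\eta(x),\eta'(x),\dots,\eta^{(p)}(x)/p!)^T$. Given an initial estimator $\widehat\beta_0$, which may depend on the sample in any way, the one-step estimator is
$$\widehat\beta_{OS}=\widehat\beta_0-[\ell''(\widehat\beta_0)]^{-1}\ell'(\widehat\beta_0). \tag{2.3}$$
It may be assigned any value when the right side is undefined. The proof shows that, under the conditions of the theorems, this event has probability tending to zero.

## 3 Asymptotic properties

Write $\mu_j=\int u^jK(u)\,du$ and $\nu_j=\int u^jK^2(u)\,du$, and let
$$H=\mathrm{diag}(1,h,\dots,h^p),\quad S=(\mu_{j+k})_{0\le j,k\le p},\quad S^*=(\nu_{j+k})_{0\le j,k\le p},\quad \mu=(\mu_{p+1},\dots,\mu_{2p+1})^T.$$
Put $v(x)=[g'\{m(x)\}]^2\,\mathrm{var}(Y|X=x)$ and $r_n=h^{p+1}+(nh)^{-1/2}$.

**Theorem 1** (Fan and Chen). *Suppose that Conditions (1)–(4) of the Appendix hold and that*
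$$H\{\widehat\beta_0(x)-\beta_0(x)\}=O_P(r_n). \tag{3.1}$$
*Then*
$$\sqrt{nh}\left(H\{\widehat\beta_{OS}(x)-\beta_0(x)\}-\frac{\eta^{(p+1)}(x)}{(p+1)!}S^{-1}\mu h^{p+1}+o_P(h^{p+1})\right)\xrightarrow{d}N\left(0,\frac{v(x)}{f(x)}S^{-1}S^*S^{-1}\right). \tag{3.2}$$

Neither concavity of $\ell$ nor the existence of a maximizer is assumed, and $nh^{2p+3}$ may be unbounded. The kernel need not be symmetric, and for this reason the same proof covers the boundary.

Let $f$ be supported on $[0,1]$ and fix $c\ge0$. Define $S_c$, $S_c^*$ and $\mu_c$ as $S$, $S^*$ and $\mu$, with $K$ replaced by $K1_{[-c,\infty)}$.

**Theorem 2** (Fan and Chen). *Suppose that Conditions (1)–(4) hold at $0$ from the right, that $S_c$ is nonsingular, and that (3.1) holds at $x=ch$. Then*
$$\sqrt{nh}\left(H\{\widehat\beta_{OS}(ch)-\beta_0(ch)\}-\frac{\eta^{(p+1)}(0+)}{(p+1)!}S_c^{-1}\mu_c h^{p+1}+o_P(h^{p+1})\right)\xrightarrow{d}N\left(0,\frac{v(0+)}{f(0+)}S_c^{-1}S_c^*S_c^{-1}\right).$$

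## 4 Applications to specific links

Conditions (1)–(4) are those of Fan and Chen, with their tacit requirements written out. The nondegeneracy and integrability requirements ensure that the quantities in (2.2) and (3.2) are defined. Continuity of $g''$ calls for comment. The Hessian in (2.3) contains $g''$, and Fan and Chen remark that they avoid conditions on $V''$ and $g'''$, but the list in their manuscript names only $V'$ and $g'$.

### 4.1 Canonical links

For a canonical link, $g'=1/V$ and so $g''=-V'/V^2$. Continuity of $g''$ then follows from that of $V'$. This includes logistic regression with $0<m(x)<1$ and Poisson regression with $m(x)>0$.

### 4.2 A link with discontinuous second derivative

For a general link, existence of $g''$ is not enough. Let $X$ be uniform on $[-1,1]$ and let $Y$ be standard normal and independent of $X$. Take $x=0$, $p=0$, $V\equiv1$, $K=\frac12 1_{[-1,1]}$ and $h=n^{-1/2}$. Define the link through
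$$G(t)=\int_0^tw(s)\,ds,\qquad w(t)=1+\tfrac13t^2\sin(t^{-3}),\qquad w(0)=1.$$
The function $w$ is differentiable and takes values in $[2/3,4/3]$, so $g$ is twice differentiable everywhere. Also $\eta\equiv0$. Every condition holds except continuity of $g''$ at $0$.

Start from $\widehat\beta_0=\tau_n=(2\pi\lceil(nh)^{3/2}\rceil)^{-1/3}$, which satisfies (3.1). Then $w(\tau_n)=1$ and $w'(\tau_n)=-\tau_n^{-2}$. Let $D_n$ be the average of $Y_i-G(\tau_n)$ over the observations with $|X_i|\le h$. By (2.2) and (2.3),
$$\widehat\beta_{OS}=\tau_n+\frac{D_n}{1+\tau_n^{-2}D_n}=\tau_n+\frac{\tau_n^2}{1+\tau_n^2/D_n}.$$
There are $nh\{1+o_P(1)\}$ such observations, so $\sqrt{nh}\,D_n$ converges in law to $N(-(2\pi)^{-1/3},1)$. Hence $\tau_n^2/D_n=o_P(1)$, and $\sqrt{nh}\,\widehat\beta_{OS}$ converges in probability to the constant $(2\pi)^{-1/3}$. Since $h\sqrt{nh}\to0$, (3.2) would instead give the limit $N(0,1)$. Any proof of Theorem 1 must therefore use some regularity of $g''$.

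## 5 Comparisons with the original proof

The shortest earlier proof of Theorem 1 known to us is that of Fan and Chen. It rests on three auxiliary limits: the Hessian at a random point, the distribution of $\ell'(\beta_0)-E\ell'(\beta_0)$, and the expansion of $E\ell'(\beta_0)$. The present argument keeps a law of large numbers, which does the work of the first, and makes three savings.

1. **The mean of the score is never expanded.** The third auxiliary limit disappears, together with its second linearization of the link. The Hessian consists of weighted design moments of orders $0,\dots,2p$, and the bias consists of such moments of orders $p+1,\dots,2p+1$. The one statement (A.1) gives both limits and also disposes of the remainder.

2. **The central limit step is immediate.** The summands of $\ell'(\beta_0)$ mix noise with approximation error, and their limit law is quoted from Lemma 2 of Fan, Heckman and Wand (1995), a paper with stronger standing assumptions. Our summands are weighted residuals $Y_i-m(X_i)$. One integral gives both their variance and the Lindeberg condition, from $2+\varepsilon$ moments.

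3. **Only scalar calculus is used.** We apply the mean value theorem to one observation at a time. There is no expansion of a vector-valued gradient at an intermediate parameter vector.

## 6 Concluding remarks

Under the conditions of Theorem 1, the leading terms of expansion (A.7) below do not involve the initial estimator. Any two starting values satisfying (3.1) thus give one-step estimators that differ by $o_P(r_n)$ after scaling by $H$. A root of $\ell'$ is its own one-step update, a familiar observation recalled by Linke (2015, Remark 6). So whenever a fully iterated estimator exists and satisfies (3.1), it agrees with the one-step estimator to this order.

The variance model in (2.1) enters the proof only through continuity of $\mathrm{var}(Y|X=\cdot)$ at $x$. Theorem 1 therefore remains true for a misspecified $V$, provided that this continuity and its other hypotheses hold.

## Appendix: Proofs of Theorems 1 and 2

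We work under the following conditions.

(1) The functions $f$ and $\eta^{(p+1)}$ exist near $x$ and are continuous at $x$. The functions $V'$ and $g''$ exist near $m(x)$ and are continuous at $m(x)$. Moreover $f(x)>0$, $V\{m(x)\}>0$ and $g'\{m(x)\}\ne0$.

(2) For some $\varepsilon>0$, the function $E(|Y|^{2+\varepsilon}|X=\cdot)$ is bounded near $x$.

(3) The kernel $K$ is square integrable with bounded support, and $S$ is nonsingular.

(4) $h\to0$ and $nh\to\infty$.

By Condition (1), $m=G\circ\eta$ is continuous at $x$, and the two coefficients of the affine function $q_2(t,\cdot)$ are continuous at $t=\eta(x)$.

We use the Lindeberg–Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). For each $n$, let $\zeta_{n1},\dots,\zeta_{nn}$ be independent and centered, and put $L_n(\delta)=\sum_iE[\zeta_{ni}^21\{|\zeta_{ni}|\ge\delta\}]$. If $L_n(0)\to s^2$ and $L_n(\delta)\to0$ for every $\delta>0$, then $\sum_i\zeta_{ni}$ converges in law to $N(0,s^2)$.

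**Proof of Theorem 1.** Moving a constant factor from $\sigma^2$ to $V$ changes neither (2.3) nor (3.2). We may thus assume that $[g'\{m(x)\}]^2V\{m(x)\}=1$, which gives
$$w\{\eta(x)\}=g'\{m(x)\},\qquad q_2\{\eta(x),m(x)\}=-1.$$
Put
$$U_i=\frac{X_i-x}{h},\qquad z_i=(1,U_i,\dots,U_i^p)^T,\qquad \langle a_i\rangle=\frac1{nhf(x)}\sum_{i=1}^nK(U_i)a_i,$$
and let $\eta_i=\eta(X_i)$ and $e_i=q_1(\eta_i,Y_i)=w(\eta_i)\{Y_i-m(X_i)\}$. Only indices with $K(U_i)\ne0$ are considered; for these, $U_i$ is bounded. For numbers $\alpha_i$ that may depend on the whole sample, write $\alpha_i\rightrightarrows\alpha$ if $\max_i|\alpha_i-\alpha|$ is bounded by a random variable that is $o_P(1)$.

Two facts about kernel averages are proved at the end. For each integer $k\ge0$ and constants $\alpha,\gamma$,
$$\alpha_i\rightrightarrows\alpha,\ \ \gamma_i\rightrightarrows\gamma\quad\Longrightarrow\quad\langle U_i^k(\alpha_i+\gamma_iY_i)\rangle\xrightarrow{P}\mu_k\{\alpha+\gamma m(x)\}, \tag{A.1}$$
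and
$$\sqrt{nh}\,\langle z_ie_i\rangle\xrightarrow{d}N\big(0,\,v(x)S^*/f(x)\big). \tag{A.2}$$

*The identity.* Taylor's theorem gives
$$\eta_i=\mathbf X_i^T\beta_0+b_ih^{p+1}U_i^{p+1},\qquad b_i\rightrightarrows b=\eta^{(p+1)}(x)/(p+1)!. \tag{A.3}$$
Let $t_i=\mathbf X_i^T\widehat\beta_0$ be the initial fitted values. Since $\mathbf X_i=Hz_i$, (3.1) and (A.3) give $\max_i|t_i-\eta_i|=O_P(r_n)$. Also $\eta_i\rightrightarrows\eta(x)$, and so $t_i\rightrightarrows\eta(x)$. With probability tending to one, all these points lie in an interval on which $q_2$ exists.

Put $W_i=-q_2(t_i,Y_i)$. By the mean value theorem,
$$q_1(t_i,Y_i)=e_i-W_i(t_i-\eta_i)+R_i,\qquad R_i=\{q_2(\xi_i,Y_i)-q_2(t_i,Y_i)\}(t_i-\eta_i), \tag{A.4}$$
where $\xi_i$ lies between $t_i$ and $\eta_i$, so that $\xi_i\rightrightarrows\eta(x)$. The Newton equation $\ell'(\widehat\beta_0)+\ell''(\widehat\beta_0)(\widehat\beta_{OS}-\widehat\beta_0)=0$, multiplied by $H^{-1}/f(x)$, reads
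$$\big\langle z_i\{q_1(t_i,Y_i)-W_i(\mathbf X_i^T\widehat\beta_{OS}-t_i)\}\big\rangle=0. \tag{A.5}$$
Insert (A.4), so that the terms $W_it_i$ cancel, and then (A.3). With $\theta=H(\widehat\beta_{OS}-\beta_0)$ we obtain the exact identity
$$\boxed{\ \langle z_iz_i^TW_i\rangle\,\theta=\langle z_ie_i\rangle+h^{p+1}\langle z_iU_i^{p+1}b_iW_i\rangle+r_n\langle z_iR_i/r_n\rangle.\ } \tag{A.6}$$

*Passing to the limit.* Each of $W_i$, $b_iW_i$ and $R_i/r_n$ has the form $\alpha_i+\gamma_iY_i$ required in (A.1). Indeed, the coefficients of $q_2(t,\cdot)$ are continuous at $\eta(x)$ and $\max_i|t_i-\eta_i|/r_n=O_P(1)$, so the three limiting affine functions are $-q_2\{\eta(x),\cdot\}$, $-bq_2\{\eta(x),\cdot\}$ and $0$. Their values at $m(x)$ are $1$, $b$ and $0$. Hence
$$\langle z_iz_i^TW_i\rangle\xrightarrow{P}S,\qquad\langle z_iU_i^{p+1}b_iW_i\rangle\xrightarrow{P}b\mu,\qquad\langle z_iR_i/r_n\rangle\xrightarrow{P}0.$$
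The first matrix equals $-H^{-1}\ell''(\widehat\beta_0)H^{-1}/f(x)$, so (2.3) is defined with probability tending to one. By (A.2), $\langle z_ie_i\rangle=O_P(r_n)$. Solving (A.6) therefore gives
$$\theta=S^{-1}\langle z_ie_i\rangle+bS^{-1}\mu h^{p+1}+o_P(r_n). \tag{A.7}$$
Since $o_P(r_n)=o_P(h^{p+1})+o_P\{(nh)^{-1/2}\}$, (A.2) and Slutsky's lemma yield (3.2).

It remains to prove (A.1) and (A.2). Both use the change of variables
$$h^{-1}E\,\psi(U_1,Y_1)=\int E\{\psi(u,Y)\,|\,X=x+hu\}\,f(x+hu)\,du. \tag{A.8}$$

*Proof of (A.1).* Replacing $\alpha_i,\gamma_i$ by $\alpha,\gamma$ changes the average by at most $o_P(1)$ times
$$(nh)^{-1}\sum_i|K(U_i)U_i^k|(1+|Y_i|).$$
This quantity has bounded mean by (A.8) and Conditions (1)–(3), so the change is $o_P(1)$. After the replacement we have a sum of independent, identically distributed terms. By (A.8), its mean tends to $\mu_k\{\alpha+\gamma m(x)\}$ and its variance is $O\{(nh)^{-1}\}$. Chebyshev's inequality gives (A.1).

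*Proof of (A.2).* Fix $\lambda\in\mathbb R^{p+1}$ and put $\phi(u)=K(u)(1,u,\dots,u^p)\lambda/f(x)$. Then $\sqrt{nh}\,\lambda^T\langle z_ie_i\rangle$ is the sum of the independent variables $\zeta_{ni}=\phi(U_i)e_i/\sqrt{nh}$, which are centered because $E(e_i|X_i)=0$. By (A.8),
$$L_n(\delta)=\int\phi^2(u)\,E\big[e_1^2\,1\{|\phi(u)e_1|\ge\delta\sqrt{nh}\}\,\big|\,X_1=x+hu\big]\,f(x+hu)\,du.$$
Condition (2) gives $E(|e_1|^{2+\varepsilon}|X_1=\cdot)\le C$ near $x$. So for large $n$ the integrand is dominated by a constant multiple of $\phi^2$.

For $\delta=0$, the conditional expectation is $[w\{\eta(x+hu)\}]^2\,\mathrm{var}(Y|X=x+hu)$, which tends to $v(x)$. For $\delta>0$, it is at most $C\{|\phi(u)|/(\delta\sqrt{nh})\}^{\varepsilon}$, which tends to $0$. By dominated convergence,
$$L_n(0)\to v(x)\lambda^TS^*\lambda/f(x),\qquad L_n(\delta)\to0\quad(\delta>0).$$
The Lindeberg–Feller theorem and the Cramér–Wold device give (A.2). $\square$

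**Proof of Theorem 2.** At $x=ch$ we have $U_i\ge-c$ almost surely, so replacing $K$ by $K1_{[-c,\infty)}$ leaves the estimator unchanged. The new kernel satisfies Condition (3), with moment arrays $S_c$, $S_c^*$ and $\mu_c$.

In the proof above, the point $x$ has two roles. It is the center of the window in $U_i$, $\mathbf X_i$, $\beta_0$ and $x+hu$; there we now put $ch$. It is also the point at which the limiting values $f(x)$, $m(x)$, $\eta(x)$, $\eta^{(p+1)}(x)$ and $v(x)$ are taken; there we put $0+$. The center $ch$ and the points $ch+hu$, for $u$ in the support of the new kernel, are nonnegative and tend to $0$ uniformly. Each use of continuity is therefore a use of continuity from the right, and (A.1)–(A.8) hold with these substitutions. Theorem 2 follows from (A.2) and (A.7). $\square$
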